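\documentclass[12pt,notitlepage,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Dlo}{\underline{\Delta}}
\newcommand{\Dhi}{\overline{\Delta}}

\begin{document}

\title{\textbf{Multiple Separating Equilibria}\\ \textbf{in Matching Markets with Signaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Sam, and Shin (2024) show that Criterion D1 selects a unique competitive signaling equilibrium when receivers are totally ordered and match surplus is supermodular. We ask how far these conditions can be relaxed in markets with quasilinear utility, no ceiling on transfers, and an action whose marginal cost exceeds its marginal product. Two receiver types never generate more than one D1 equilibrium action function. Three types with linear utilities can generate a continuum, all fully separating and all starting from the same efficient action. Arbitrarily many equilibria can survive perturbations of the market, and they can arise with a supermodular surplus and a smooth density of two-dimensional receiver types. If receiver $x$ values a sender of type $z$ with action $s$ at $xz+f(x)s$, with $f$ smooth, uniqueness holds in all markets of our class if and only if $f$ is non-decreasing or affine.
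\end{abstract}

\section{Introduction}

Signaling models usually reach a unique prediction in two steps. A refinement of beliefs eliminates pooling and fixes the action of the lowest sender type. Incentive compatibility then determines all other actions, from the bottom up. Han, Sam, and Shin (2024), henceforth HSS, carry this argument to a market where heterogeneous senders (e.g., workers) match with heterogeneous receivers (e.g., firms). Their receivers may differ both in how they value a sender's type (ability) and in how they value her action (education).

HSS assume that these two valuations rise together. The assumption tells us who matches with whom before we know the actions, which is what makes the second step possible. It fails when one firm cares more about training and another cares more about talent. We show that uniqueness can then fail as well, although the refinement continues to do everything it is meant to do. We also identify the exact limit of uniqueness within two classes of technologies.

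Throughout, utilities are quasilinear, transfers have no ceiling, everyone is matched, and the marginal cost of the action exceeds its marginal product. Two equilibria count as distinct only if senders' actions differ.

\paragraph{Multiple separating equilibria}

Every competitive signaling equilibrium (CSE) that passes Criterion D1 is separating, and the lowest sender takes her efficient action (Lemma \ref{lem:char}). Nevertheless, there is a market with three receiver types, who value a sender of type $z$ with action $s$ at
\[
6s+z,\qquad 3s+2z,\qquad s+3z,
\]
that has a continuum of such equilibria (Theorem \ref{thm:finite} and Example 1). Its senders are standard: their cost is smooth, strictly convex, and strictly single crossing. The multiplicity does not come from off-path beliefs. The only unused actions are those above the highest sender's action, and they are attributed to the highest type.

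A continuum requires a finely tuned type distribution, but multiplicity does not. For every $n$, there is a market such that all nearby markets have at least $n$ equilibria (Proposition \ref{prop:robust}). In particular, this happens with the supermodular surplus $x_1s+x_2z$ and a smooth positive density of receiver types $(x_1,x_2)$ on a rectangle. The uniqueness theorem of HSS therefore does not extend from totally ordered receivers to a lattice of receivers.

\paragraph{Uniqueness without supermodularity}

Three types are the fewest that can produce multiplicity. There is at most one equilibrium whenever the surplus is affine in a scalar receiver type, whatever the signs of its cross partial derivatives (Theorem \ref{thm:unique}). This covers every market with two receiver types. The same conclusion holds if higher receivers value the sender's type more and her action less, provided that the rate of this trade-off is common to all receivers. Matching need not be assortative in either case.

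\paragraph{The boundary of uniqueness}

Let $v(x,s,z)$ be a smooth surplus, concave in $s$, with a scalar receiver type $x$. Suppose that at a single point $v_{xs}<0<v_{xz}$ and $v_{xs}/v_{xz}$ has a non-zero derivative in $x$. Then a suitable choice of type intervals, distributions, cost, and least feasible action gives arbitrarily many equilibria (Theorem \ref{thm:local}). This leads to two exact characterizations (Theorem \ref{thm:boundary}). A technology with $v_{xs}<0<v_{xz}$ everywhere guarantees uniqueness if and only if $v_{xs}/v_{xz}$ is independent of $x$. The technology $xz+f(x)s$ guarantees uniqueness if and only if $f$ is non-decreasing or affine. In the latter family, the supermodularity condition of HSS is thus necessary except in the affine case.

\subsection{Related literature}

The least-cost separating outcome goes back to Spence (1973) and Riley (1979). Mailath (1987) gives conditions under which it is the unique solution of an initial value problem. Cho and Sobel (1990) and Ramey (1996) show that it is selected by Criterion D1 (Cho and Kreps (1987), Banks and Sobel (1987)). Hopkins (2012) adds heterogeneous firms whose type does not affect the marginal product of the action, and HSS allow that effect when it is non-negative. Our Lemma \ref{lem:char} adapts the arguments of these papers. Part (a) of Theorem \ref{thm:unique} is the case treated by HSS. We include it so that uniqueness and its failure are established under the same assumptions.

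Kurlat and Scheuer (2021) obtain multiple equilibria in a competitive signaling market where firms differ in their direct information about workers. There, some able workers forgo the signal and are recognized by expert firms. Our receivers have no information beyond the action, and every equilibrium reveals every sender's type.

Given the senders' actions, our market is an assignment problem. Chiappori, McCann, and Pass (2017) show that an assignment of multidimensional types to scalar types can be constructed level by level under a condition they call nestedness. The assignments in our finite-type examples are not of this kind, since one receiver type hires from several separated intervals of senders. With complete information, equilibrium in a hedonic market solves a planner's problem even if types are multidimensional (Ekeland (2010)). In our markets it would have every sender take the least action. The multiplicity thus needs both private information and matching.

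Choosing primitives to fit a prescribed set of equilibria is familiar from Mas-Colell (1977), and our use of the fixed point index follows the tradition of Dierker (1972). To our knowledge, the construction in Section \ref{sec:finite} and parts (b) and (c) of Theorem \ref{thm:unique} are new.

\section{Competitive signaling equilibrium}\label{sec:model}

Each side of the market has measure one. Sender types have distribution $G$ on $Z=[\underline z,\overline z]$, where $\underline z<\overline z$. Receiver types have distribution $H$ on a compact set $X\subset\R^d$. A sender privately knows her type and chooses a public action $s\in S=[\underline s,\infty)$. She then matches with a receiver, who pays her $t\geq 0$. Her utility is $t-c(s,z)$ and his is $v(x,s,z)-t$. Reservation utilities are zero. A \emph{market} is a list of these primitives that satisfies the following assumptions.

\begin{description}
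\item[Assumption 1] $c(s,z)=\int_{\underline s}^{s}p(r,z)\,dr$, where the marginal cost $p$ is $C^1$ and $p_z<0$.
\item[Assumption 2] $v$ is $C^3$, with $v\geq0$, $v_s\geq 0$, $v_{ss}\leq 0$, and $v_z>0$.
\item[Assumption 3] $p(s,z)>v_s(x,s,z)$ on $X\times S\times Z$.
\item[Assumption 4] $G$ has a continuous positive density.
\end{description}

By Assumption 3, the net surplus $W(x,s,z):=v(x,s,z)-c(s,z)$ is strictly decreasing in $s$. The action may be productive, but $\underline s$ is efficient in every match. We use this assumption in place of the Inada conditions of HSS; see also Remark \ref{rem:kink}. We allow $X$ to be finite, in which case smoothness of $v$ refers to $(s,z)$. A market is \emph{smooth} if $p$ is $C^\infty$ with $p_s>0$, and $G$ and $H$ have positive $C^\infty$ densities.

A \emph{matching} is a probability measure $\gamma$ on $X\times Z$ with marginals $H$ and $G$. The next definition is that of HSS with two changes. We take everyone to be matched, as they are in HSS when the floor on transfers is zero. We also let identical receivers choose different partners, which is needed when $H$ has atoms.

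\begin{definition}\label{def:cse}
An action function $\sigma:Z\to S$, a belief $\mu(s)$ on $Z$ for each $s\in S$, a transfer schedule $\tau:\sigma(Z)\to\R_+$, and a matching $\gamma$ form a CSE if the following hold.
\begin{enumerate}
\item[(i)] For every $z$, $\sigma(z)$ maximizes $\tau(s)-c(s,z)$ on $\sigma(Z)$, and the maximum $U(z)$ is non-negative.
\item[(ii)] The profit $\pi(x):=\sup_{s\in\sigma(Z)}\{\mathbb E_{\mu(s)}v(x,s,\cdot)-\tau(s)\}$ is non-negative on $\supp H$. It is attained at $\sigma(z)$ for $\gamma$-almost every $(x,z)$, and every $s\in\sigma(Z)$ attains it for some $x\in\supp H$.
\item[(iii)] There are no $s\notin\sigma(Z)$, $t\geq0$, $z\in Z$, and $x\in\supp H$ such that $t-c(s,z)>U(z)$ and $\mathbb E_{\mu(s)}v(x,s,\cdot)-t>\pi(x)$.
\item[(iv)] For $s\in\sigma(Z)$, $\mu(s)$ follows Bayes' rule if $\sigma^{-1}(s)$ has positive measure. Otherwise its support is the closure of $\sigma^{-1}(s)$.
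\end{enumerate}
It is a D1 CSE if, whenever $s<s'$, every point of $\supp\mu(s)$ is weakly below every point of $\supp\mu(s')$.
\end{definition}

The last condition is monotonicity of beliefs in the stronger set order. HSS (Corollary 1) show that it is equivalent to Criterion D1, using only the monotonicity and single crossing of the sender's utility. Two D1 CSEs are \emph{distinct} if their action functions differ.

Given a continuous $\sigma$, we say that a continuous $w:Z\to\R$ \emph{clears the market} if there is a matching $\gamma$ such that
\[
z\in\arg\max_{y\in Z}\{v(x,\sigma(y),y)-w(y)\}\quad\text{for all }(x,z)\in\supp\gamma .
\]
We call $x$ a \emph{partner} of $z$ if $(x,z)\in\supp\gamma$. Every $z$ has a partner, because $X$ is compact and $G$ has full support.

\begin{lemma}\label{lem:char}
A function $\sigma$ is the action function of a D1 CSE if and only if it is non-decreasing and Lipschitz, $\sigma(\underline z)=\underline s$, and
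\begin{equation}\label{eq:wage}
w(z)=\int_{\underline z}^{z}p(\sigma(y),y)\,\sigma'(y)\,dy
\end{equation}
clears the market. In that case $\sigma$ is strictly increasing and $\tau\circ\sigma-w$ is a constant, which can be taken to be zero.
\end{lemma}

Thus every D1 CSE is separating, starts at the efficient action, and has no gaps in the actions used. Proofs that are not given in the text are in the appendix.

\section{Unique D1 CSE}\label{sec:unique}

Without assortative matching, we cannot solve for $\sigma$ from the bottom up. We compare equilibria through receivers' profits instead. For two D1 CSEs, indexed by superscripts $1$ and $2$, let
\[
\Delta:=\pi^2-\pi^1,\qquad \Dlo:=\min_X\Delta,\qquad \Dhi:=\max_X\Delta .
\]

\begin{lemma}\label{lem:compare}
For all $z$, $\Dlo\leq U^1(z)-U^2(z)\leq\Dhi$. If $\Dlo=\Dhi$, then $\sigma^1=\sigma^2$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:char} gives, for $k=1,2$,
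\[
U^k(z)=\max_{x\in X}\{W(x,\sigma^k(z),z)-\pi^k(x)\},\qquad (U^k)'(z)=-c_z(\sigma^k(z),z).
\]
Since $W$ decreases in $s$, the first equation shows that $U^1(z)-U^2(z)\leq\Dhi$ whenever $\sigma^1(z)\geq\sigma^2(z)$. This includes $z=\underline z$. Wherever $U^1-U^2>\Dhi$, we therefore have $\sigma^1<\sigma^2$, and the second equation makes $U^1-U^2$ decreasing there. Hence it never exceeds $\Dhi$. The lower bound is symmetric. If $\Dlo=\Dhi$, then $(U^1)'=(U^2)'$, and $p_z<0$ gives $\sigma^1=\sigma^2$.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:unique}
A market in which $X$ is an interval has at most one D1 CSE if one of the following holds:
\begin{enumerate}
\item[(a)] $v_{xs}\geq0$ and $v_{xz}>0$;
\item[(b)] $v$ is affine in $x$;
\item[(c)] $v_{xs}<0<v_{xz}$, and $v_{xs}/v_{xz}$ does not depend on $x$.
\end{enumerate}
\end{theorem}

Any two surplus functions are the endpoints of the affine family of their convex combinations, and this family inherits Assumptions 2 and 3. Part (b) therefore has the following consequence.

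\begin{corollary}\label{cor:two}
A market with two receiver types has at most one D1 CSE.
\end{corollary}

\section{Multiple D1 CSEs}\label{sec:multiple}

Suppose that one receiver type accepts a lower profit and bids more. He attracts senders at his own margins. He also raises the information rent of higher senders, who now need less of the action to separate themselves. Those senders become less attractive to receivers who value the action. One type's bid can thus move senders between two \emph{other} types, against the direction of their own bids. We show that these movements can form a cycle, so that profits and actions change while every type hires the same measure of senders.

\subsection{Finitely many receiver types}\label{sec:finite}

Let $\underline s=\underline z=0$, and let receiver type $i\in\{1,\dots,N\}$ have surplus $a_is+b_iz$, where
\[
a_1>\dots>a_N\geq0,\qquad 0<b_1<\dots<b_N .
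\]
For $i<j$, define
\[
q_{ij}:=\frac{a_ib_j-a_jb_i}{b_j-b_i}=a_i+b_i\,\frac{a_i-a_j}{b_j-b_i}=a_j+b_j\,\frac{a_i-a_j}{b_j-b_i}.
\]
We consider two configurations:
\begin{description}
\item[(I)] $N=3$ and $a_1<q_{23}<q_{12}$;
\item[(II)] $N=4$ and $q_{12}<q_{23}<q_{34}$.
\end{description}
The inequality $q_{23}<q_{12}$ in (I) says that $a_i$ is a strictly convex function of $b_i$. Configuration (II) says that it is strictly concave.

\begin{theorem}[Continuum of D1 CSEs]\label{thm:finite}
Fix valuations in configuration (I) or (II). There are $\overline z>0$, a distribution $G$ with a positive $C^\infty$ density, receiver masses $h_i>0$, and a $C^\infty$ cost function
\begin{equation}\label{eq:cost}
c(s,z)=\bar a s+\frac{C(s)}{D(z)},\qquad \bar a>a_1,\quad C(0)=0,\quad C',C'',D,D'>0,
\end{equation}
such that the market has a continuum of distinct D1 CSEs, all with $\tau(0)=0$.
\end{theorem}

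We first draw a transfer schedule and then find primitives that support it. For a vector of profits $\pi\in\R^N$, let
\[
\phi_i(s,t):=\frac{t+\pi_i-a_is}{b_i},\qquad \Phi_\pi:=\min_i\phi_i .
\]
Receiver $i$ earns $\pi_i$ from paying $t$ for action $s$ if the sender's type is $\phi_i(s,t)$. \emph{Cell $i$} is the convex subset of the $(s,t)$-plane where $\phi_i=\Phi_\pi$. For $i<j$,
\begin{equation}\label{eq:border}
\phi_i-\phi_j=\Big(\frac1{b_i}-\frac1{b_j}\Big)(t-q_{ij}s)+\text{constant}.
\end{equation}
Hence a border between cells $i$ and $j$ has slope $q_{ij}$, with cell $j$ above it.

A \emph{path} is the graph of a continuous piecewise linear function on a compact interval, with all slopes greater than $a_1$. We require its vertices, including its endpoints, to be interior to cells. We also require it to meet borders only transversally, at points that lie in exactly two cells. These points are its \emph{crossings}.

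Let $\theta\in\R^N$ be a direction in which profits fall. Consider a crossing between cells $i$ and $j$, in either order, on a segment that has slope $\rho$ and whose left endpoint is in cell $r$. We draw an arc $i\to j$ if
\begin{equation}\label{eq:arc}
\omega_i<\omega_j,\qquad\text{where }\ \omega_l:=\frac{\theta_l-\theta_r}{\rho-a_l}.
\end{equation}
The arc will mean that $j$ takes senders from $i$ at this crossing. If $r\in\{i,j\}$, it points to the type with the higher $\theta$, as one would expect. If $r$ is a third type, it may point the other way. A path is \emph{circular} for $\theta$ if $\omega_i\neq\omega_j$ at every crossing and the arcs form a strongly connected graph on $\{1,\dots,N\}$.

\begin{lemma}\label{lem:path}
In each of the configurations (I) and (II), there are $\pi^0,\theta\in\R^N$ and a path through the cells of $\pi^0$ that is circular for $\theta$. It can be taken to start at $(0,0)$, in a cell $i_0$ with $\pi^0_{i_0}=\theta_{i_0}=0$.
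\end{lemma}

\begin{lemma}\label{lem:market}
Given $\pi^0$, $\theta$, and a path as in Lemma \ref{lem:path}, there are primitives of the form stated in Theorem \ref{thm:finite} such that, for every $\lambda$ near zero, some D1 CSE has $\tau(0)=0$ and profits $\pi^0-\lambda\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Apply Lemmas \ref{lem:path} and \ref{lem:market}. Circularity implies $\theta\neq0$. Given $\tau(0)=0$, the action function determines profits by Lemma \ref{lem:char}. Different values of $\lambda$ therefore give distinct equilibria.
\end{proof}

\paragraph{Example 1}

Let the three types have $(a_i,b_i)=(6,1)$, $(3,2)$, and $(1,3)$. Then $q_{23}=7$ and $q_{12}=9$, so (I) holds. Take $\pi^0=(68,1,0)$, $\theta=(1,2,0)$, and the path with vertices
\[
(0,0),\quad(56,364),\quad(58,388),\quad(74,528).
\]
These lie in cells $3$, $1$, $2$, and $3$. The path has five crossings, each from a cell $i$ into a cell $j$:
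\[
\begin{array}{c|c|c|c|c|c|c|c}
s&(i,j)&\rho&r&\omega_i&\omega_j&\text{arc}&\text{flow}\\ \hline
6&(3,2)&13/2&3&0&4/7&3\to2&1\\
54&(2,1)&13/2&3&4/7&2&2\to1&3\\
173/3&(1,2)&12&1&0&1/9&1\to2&1\\
62&(2,1)&35/4&2&0&-4/11&1\to2&1\\
70&(1,3)&35/4&2&-4/11&-8/31&1\to3&1
\end{array}
\]
If senders move along the arcs in the proportions of the last column, each type gains as many as it loses. Lemma \ref{lem:market} supplies a cost function and a distribution $G$ for which this happens. As $\lambda$ rises, types 1 and 2 are strictly worse off and type 3 is unaffected. By Lemma \ref{lem:compare}, every sender is weakly better off. The division of surplus is thus indeterminate even though the lowest match is the same throughout.

\subsection{A continuum of receiver types}

\begin{proposition}\label{prop:robust}
Fix valuations in configuration (I) or (II) and a positive integer $n$. There are primitives $(\overline z,G,h,c)$ of the form stated in Theorem \ref{thm:finite} with the following property.

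Let $X$ be compact, and let $a:X\to[0,a_1]$ and $b:X\to(0,\infty)$ be continuous, with $(a(x^i),b(x^i))=(a_i,b_i)$ at points $x^1,\dots,x^N$. Let $(G^\nu,H^\nu,v^\nu,c^\nu)$ be a sequence of markets on $X$, $S=\R_+$, and $Z=[0,\overline z]$ such that
\begin{enumerate}
\item[(i)] $G^\nu\to G$ and $H^\nu\to\sum_ih_i\delta_{x^i}$ weakly;
\item[(ii)] $p^\nu\to p$, $v^\nu_s\to a$, and $v^\nu_z\to b$ uniformly on compact sets.
\end{enumerate}
Then market $\nu$ has at least $n$ distinct D1 CSEs for all large $\nu$.
\end{proposition}

\begin{corollary}\label{cor:lattice}
Let $X=[1,6]\times[1,3]$, $S=\R_+$, and $v(x,s,z)=x_1s+x_2z$. For every $n$, some smooth market with these primitives has at least $n$ distinct D1 CSEs. In each of them, almost every receiver has a unique optimal partner, and a receiver who is higher in the product order chooses a weakly higher action.
\end{corollary}

\begin{proof}
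Apply Proposition \ref{prop:robust} to the valuations in Example 1, approximating the three atoms by positive $C^\infty$ densities on $X$. In any of the equilibria, $\pi$ is convex and hence differentiable almost everywhere. At an interior point of differentiability, every optimal partner $z$ satisfies $\nabla\pi(x)=(\sigma(z),z)$, so she is unique. If $x'\geq x$ and $x'\neq x$, then $v(x',\sigma(z),z)-v(x,\sigma(z),z)$ is strictly increasing in $z$. This gives the last claim.
\end{proof}

Here $v$ is supermodular in all four arguments, and actions, transfers, beliefs, and receivers' choices are all monotone. So monotonicity of equilibrium carries over to this lattice of receivers, while uniqueness does not. The corollary also shows that the multiplicity does not depend on splitting identical receivers among different partners.

\subsection{General technologies}

A \emph{technology} is a function $v$ that satisfies Assumption 2 on $X_0\times S_0\times Z_0$, where $X_0$ and $Z_0$ are non-degenerate compact intervals and $S_0$ is a closed half-line, unbounded above. A market \emph{uses} $v$ if $X\subset X_0$ is an interval, $S\subset S_0$, $Z\subset Z_0$, and its surplus is the restriction of $v$. The technology \emph{guarantees uniqueness} if no market that uses it has two distinct D1 CSEs.

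\begin{theorem}[Local condition for multiplicity]\label{thm:local}
Suppose that at some point $(x_0,s_0,z_0)$ a technology satisfies
\begin{equation}\label{eq:local}
v_{xs}<0<v_{xz}\qquad\text{and}\qquad\frac{\partial}{\partial x}\Big(\frac{v_{xs}}{v_{xz}}\Big)\neq0 .
\end{equation}
Then, for every $n$, some smooth market with $\underline s=s_0$ uses $v$ and has at least $n$ distinct D1 CSEs.
\end{theorem}

\begin{proof}
Since (\ref{eq:local}) is an open condition, we may take $x_0$ and $z_0$ to be interior. Put $a(x)=v_s(x,s_0,z_0)$ and $b(x)=v_z(x,s_0,z_0)$. Near $x_0$, $b$ is increasing, and $a$ is a decreasing function of $b$ that is either strictly convex or strictly concave. In the concave case, any four points $x^1<\dots<x^4$ near $x_0$ give configuration (II). In the convex case, any three give $q_{23}<q_{12}$. As they approach $x_0$, $q_{23}-a_1$ tends to $-b(x_0)a'(x_0)/b'(x_0)>0$, so we obtain (I). Fix such points and let $X=[x^1,x^N]$. Then $0\leq a\leq a_1$ on $X$.

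Take $(\overline z,G,h,c)$ from Proposition \ref{prop:robust}. For small $\delta>0$, define
\[
v^\delta(x,s,z):=\delta^{-1}v(x,s_0+\delta s,z_0+\delta z)\quad\text{on }X\times\R_+\times[0,\overline z].
\]
As $\delta\to0$, $v^\delta_s\to a$ and $v^\delta_z\to b$ uniformly on compact sets. By concavity, $v^\delta_s\leq v_s(x,s_0,z_0+\delta z)<\bar a<p$ everywhere once $\delta$ is small, so Assumption 3 holds. Let $H^\delta$ have a positive $C^\infty$ density on $X$ and converge to $\sum_ih_i\delta_{x^i}$. For small $\delta$, the market $(G,H^\delta,v^\delta,c)$ has at least $n$ distinct D1 CSEs. Now relabel action $s$ as $s_0+\delta s$ and type $z$ as $z_0+\delta z$, and multiply surplus, cost, and transfers by $\delta$. The result is a smooth market that uses $v$ and has the same equilibria.
\end{proof}

\begin{theorem}[Boundary of uniqueness]\label{thm:boundary}
\leavevmode
\begin{enumerate}
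\item A technology with $v_{xs}<0<v_{xz}$ everywhere guarantees uniqueness if and only if $v_{xs}/v_{xz}$ does not depend on $x$.
\item A technology $v(x,s,z)=xz+f(x)s$ guarantees uniqueness if and only if $f$ is non-decreasing or affine.
\end{enumerate}
When the condition in either part fails, there is no finite bound on the number of D1 CSEs in smooth markets that use $v$. In part 2 these markets can be taken to have $S=S_0$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:unique}. In part 1, failure of the condition gives a point satisfying (\ref{eq:local}). In part 2, suppose that $f$ is neither non-decreasing nor affine, and take a connected component of $\{x:f'(x)<0\}$. If $f'$ were constant on it, the component would be both open and closed in $X_0$, and $f$ would be affine. Hence $f'(x_0)<0$ and $f''(x_0)\neq0$ at some $x_0$. Then (\ref{eq:local}) holds at $(x_0,s_0,z_0)$ for every $(s_0,z_0)$. In both parts, Theorem \ref{thm:local} completes the proof.
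\end{proof}

\paragraph{Example 2}

Let firms have Cobb--Douglas technologies with different elasticities: $v=s^{1-x}z^{x}$ on $[\frac14,\frac34]\times[1,\infty)\times[1,3]$. With $\ell=\log(z/s)$,
\[
v_{xz}=\frac vz(1+x\ell),\qquad v_{xs}=\frac vs\big((1-x)\ell-1\big).
\]
At $(s,z)=(1,2)$ we have $v_{xs}<0<v_{xz}$ and $v_{xs}/v_{xz}=2\ell/(1+x\ell)-2$, so (\ref{eq:local}) holds. Some smooth markets with this technology therefore have arbitrarily many D1 CSEs.

\begin{remark}\label{rem:kink}
The equilibria in Theorem \ref{thm:local} do not rely on the efficient action being the least feasible one. Suppose that $S_0=\R_+$, $s_0>0$, and $v_s>0$. Allow actions in $[0,s_0)$, at a positive marginal cost that is increasing in $s$, decreasing in $z$, and smaller than $v_s$. The new cost function $\tilde c$, with $\tilde c(0,z)=0$, is strictly convex with a kink at $s_0$. The efficient action $s_0$ is now interior.

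Take any of the equilibria with $\tau(s_0)=0$, add $\tilde c(s_0,\underline z)$ to all transfers, and attribute actions below $s_0$ to $\underline z$. Choices among on-path actions are unchanged. Senders' utilities do not fall, and each receiver earns at least $v(x,s_0,\underline z)-\tilde c(s_0,\underline z)\geq0$. A deviation from $s_0$ to $s<s_0$ saves any sender at most $\tilde c(s_0,\underline z)-\tilde c(s,\underline z)$, which is less than any receiver loses. Hence Definition \ref{def:cse} is still satisfied.
\end{remark}

\section{Concluding remarks}

In the markets we study, Criterion D1 delivers separation and an efficient lowest action regardless of how receivers differ. It does not by itself deliver a unique equilibrium. Uniqueness can be extended from the supermodular markets of HSS to two receiver types, and more generally to the cases in Theorem \ref{thm:unique}. It cannot be extended to three types, to a lattice of types, or to any technology that satisfies (\ref{eq:local}) somewhere.

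Our negative results choose the cost function and the type distributions, so they leave room for uniqueness theorems that restrict those primitives. Two further questions remain open. Theorem \ref{thm:boundary} does not classify all technologies whose cross partial derivatives change sign. And our proofs of parts (b) and (c) of Theorem \ref{thm:unique} use Assumption 3, so they do not cover markets where the efficient action varies across matches.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\bigskip
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Proof of Lemma \ref{lem:char}}

\paragraph{Necessity}

Consider a D1 CSE and write $\hat w=\tau\circ\sigma$. Since $p_z<0$, $\sigma$ is non-decreasing and hence bounded. It follows that $U$ is Lipschitz and $\pi$ is continuous. For all $s\in S$, $z\in Z$, and $x\in\supp H$,
\begin{equation}\label{eq:noblock}
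\mathbb E_{\mu(s)}v(x,s,\cdot)-\pi(x)\leq U(z)+c(s,z).
\end{equation}
For $s\in\sigma(Z)$, this holds because $\tau(s)$ lies between the two sides. For other $s$, it is condition (iii).

Condition (iv) gives $z\in\supp\mu(\sigma(z))$, so $\supp\mu(s)\subset[z,\overline z]$ for $s>\sigma(z)$. Letting $s\downarrow\sigma(z)$ in (\ref{eq:noblock}) yields $v(x,\sigma(z),z)-\hat w(z)\leq\pi(x)$. Suppose that a non-degenerate interval of types chooses $s$, and let $s$ be optimal for $x\in\supp H$. Then $v(x,s,z)\leq\mathbb E_{\mu(s)}v(x,s,\cdot)$ for every $z\in\sigma^{-1}(s)$, which contradicts $v_z>0$. Thus $\sigma$ is strictly increasing. By (ii), each $z$ has an $x\in\supp H$ with
\begin{equation}\label{eq:tight}
W(x,\sigma(z),z)=\pi(x)+U(z).
\end{equation}

Let $s^-$ and $s^+$ be the left and right limits of $\sigma$ at $z$. Use the conventions $s^-=\underline s$ at $\underline z$ and $s^+=\sigma(\overline z)$ at $\overline z$. By (\ref{eq:tight}) and compactness, $W(x,s^+,z)=\pi(x)+U(z)$ for some $x\in\supp H$. If $s^-<s<s^+$, monotonicity of beliefs makes $\mu(s)$ the point mass at $z$. Then (\ref{eq:noblock}) gives $W(x,s,z)\leq W(x,s^+,z)$, contrary to Assumption 3. Hence $\sigma$ is continuous and $\sigma(\underline z)=\underline s$.

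For $y<z$ and $x$ as in (\ref{eq:tight}), optimality for sender $z$ and receiver $x$ gives
\[
c(\sigma(z),z)-c(\sigma(y),z)\leq\hat w(z)-\hat w(y)\leq v(x,\sigma(z),z)-v(x,\sigma(y),y).
\]
Therefore
\[
\int_{\sigma(y)}^{\sigma(z)}[p(s,z)-v_s(x,s,z)]\,ds\leq v(x,\sigma(y),z)-v(x,\sigma(y),y).
\]
The integrand is bounded away from zero on compact sets, so $\sigma$ is Lipschitz. So is $\hat w(z)=U(z)+c(\sigma(z),z)$. The sender's first-order condition gives $\hat w'=p(\sigma,z)\sigma'$ almost everywhere, so $\hat w-w$ is constant. By (ii) and continuity, $w$ clears the market.

\paragraph{Sufficiency}

If $\sigma$ were constant on an interval, $w$ would be too, and interior points of that interval could have no partner. Thus $\sigma$ is strictly increasing. Let $\overline s=\sigma(\overline z)$. On $[\underline s,\overline s]$, set $\tau=w\circ\sigma^{-1}$ and let $\mu(s)$ be the point mass at $\sigma^{-1}(s)$. Above $\overline s$, let it be the point mass at $\overline z$. These beliefs are consistent and monotone.

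The derivative of $w(y)-c(\sigma(y),z)$ in $y$ is $[p(\sigma(y),y)-p(\sigma(y),z)]\sigma'(y)$. It is non-negative for $y<z$ and non-positive for $y>z$, so senders optimize. Utilities are non-negative on both sides because $\underline s$ trades at transfer zero. Finally, a profitable deviation to $s>\overline s$ would require
\[
c(s,\overline z)-c(\overline s,\overline z)\leq c(s,z)-c(\overline s,z)<t-\tau(\overline s)<v(x,s,\overline z)-v(x,\overline s,\overline z),
\]
which contradicts Assumption 3. \qed

\section{Proof of Theorem \ref{thm:unique}}

We may replace $X$ by the convex hull $[\underline x,\overline x]$ of $\supp H$. If this is a point, Lemma \ref{lem:compare} applies directly, so let $\underline x<\overline x$. Fix two D1 CSEs.

\paragraph{Part (a)}

The function $v(x,\sigma^k(z),z)$ has strictly increasing differences in $(x,z)$. Hence both matchings are the positively assortative one. Let $x(z)$ be a partner of $z$. His first-order condition and (\ref{eq:wage}) show that both action functions satisfy
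\[
\sigma'(z)=\frac{v_z(x(z),\sigma(z),z)}{p(\sigma(z),z)-v_s(x(z),\sigma(z),z)}\quad\text{a.e.},\qquad\sigma(\underline z)=\underline s .
\]
On bounded sets, the right-hand side is Lipschitz in $\sigma$ uniformly in $z$. Gronwall's inequality gives $\sigma^1=\sigma^2$.

\medskip
The other two parts use the following consequence of market clearing.

\begin{lemma}\label{lem:overlap}
For every $x\in X$, some sender has a partner weakly below $x$ in equilibrium 1 and a partner weakly above $x$ in equilibrium 2. The same holds with the equilibria exchanged.
\end{lemma}

\begin{proof}
The senders with the first property form a non-empty closed set of measure at least $H([\underline x,x])$. Those with the second form a non-empty closed set of measure at least $H([x,\overline x])$. If the sets were disjoint, the complement of their union would be relatively open and null, and hence empty. This is impossible because $Z$ is connected.
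\end{proof}

\paragraph{Part (b)}

Normalize $X=[0,1]$. Let $\ell^k_z(x):=W(x,\sigma^k(z),z)-U^k(z)$ be the profit of receiver $x$ from sender $z$ in equilibrium $k$. It is affine in $x$. So $\pi^k=\max_z\ell^k_z$ is convex and Lipschitz, and $\ell^k_z$ touches $\pi^k$ at each partner of $z$. Define
\begin{equation}\label{eq:E}
E_z(x):=\ell^2_z(x)-\ell^1_z(x)=\big[W(x,\sigma^2(z),z)-W(x,\sigma^1(z),z)\big]+U^1(z)-U^2(z).
\end{equation}

Let both $\pi^k$ be differentiable at $x\in(0,1)$, and take the sender $z$ from Lemma \ref{lem:overlap}. The line $\ell^2_z$ supports $\pi^2$ weakly to the right of $x$. It is therefore weakly below the tangent to $\pi^2$ at $x$ when both are evaluated at $0$, and weakly above it at $1$. The opposite inequalities hold for $\ell^1_z$ and $\pi^1$. Subtracting gives
\begin{equation}\label{eq:tangent}
E_z(0)\leq\Delta(x)-x\Delta'(x),\qquad E_z(1)\geq\Delta(x)+(1-x)\Delta'(x).
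\end{equation}
A one-sided derivative of a convex function is the limit of its derivatives from that side. Since $Z$ is compact and $E_z$ is continuous in $z$, some $z$ satisfies (\ref{eq:tangent}) for each $x\in[0,1]$ and each one-sided derivative $\Delta'(x)$.

Suppose that $\Dlo<\Dhi$. Exchanging the equilibria if necessary, we can assume that a minimizer $x_*$ of $\Delta$ lies to the left of a maximizer $x^*$. Let
\[
g(x):=\Delta(x)-\Dlo-(\Dhi-\Dlo)x,
\]
so that $g(x_*)\leq0\leq g(x^*)$. Then $g$ has a zero at which a one-sided derivative is non-negative. Indeed, if $g$ is positive at some point of $(x_*,x^*)$, take the last zero before that point and the right derivative. If it is negative at some point, take the first zero after that point and the left derivative. Otherwise $g$ vanishes on the interval.

At this zero, (\ref{eq:tangent}) gives a sender with $E_z(0)\leq\Dlo$ and $E_z(1)\geq\Dhi$. Now use (\ref{eq:E}), Assumption 3, and Lemma \ref{lem:compare}. If $\sigma^2(z)<\sigma^1(z)$, then $E_z(0)>\Dlo$. If $\sigma^2(z)>\sigma^1(z)$, then $E_z(1)<\Dhi$. If $\sigma^2(z)=\sigma^1(z)$, then $E_z(0)=E_z(1)$. Each case is a contradiction. Hence $\Dlo=\Dhi$ and $\sigma^1=\sigma^2$.

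\paragraph{Part (c)}

We first show that for $P,P'\in S\times Z$,
\begin{equation}\label{eq:order}
\text{the sign of }v_x(x,P)-v_x(x,P')\text{ does not depend on }x.
\end{equation}
The function $v_x(x,\cdot,\cdot)$ is strictly decreasing in $s$ and strictly increasing in $z$. Each of its level sets is therefore a point or the graph of a solution of $dz/ds=-v_{xs}/v_{xz}$ over an interval. This equation is the same for all $x$. So the difference in (\ref{eq:order}) vanishes for all $x$ or for none, and continuity gives (\ref{eq:order}).

Let $\kappa$ be the maximum of $|v_{xs}|/(p-v_s)$ over all types and all actions up to $\max_k\sigma^k(\overline z)$. The functions $\pi^k$ are Lipschitz. We claim that at every interior $x$ where both are differentiable,
\begin{equation}\label{eq:gron}
-\Delta'(x)\leq\kappa\,(\Dhi-\Delta(x)).
\end{equation}
We may assume $\Delta'(x)<0$. Write $I=v_x(x,\cdot,\cdot)$, and let $P^k\in S\times Z$ be the action and type of an optimal sender for $x$ in equilibrium $k$. The envelope theorem gives $(\pi^k)'(x)=I(P^k)$.

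By Lemma \ref{lem:overlap}, some $z$ has a partner $x'\geq x$ in equilibrium 1 and a partner $x''\leq x$ in equilibrium 2. Write $s^k=\sigma^k(z)$. If $x'>x$, adding the optimality conditions of $x$ and $x'$ gives $\int_x^{x'}[v_x(\xi,s^1,z)-v_x(\xi,P^1)]\,d\xi\geq0$, so $I(s^1,z)\geq I(P^1)$ by (\ref{eq:order}). If $x'=x$, the envelope theorem gives equality. The same reasoning applies to $x''$, and hence
\[
I(s^2,z)\leq I(P^2)<I(P^1)\leq I(s^1,z).
\]
Choose $\hat s\in(s^1,s^2]$ with $I(\hat s,z)=I(P^2)$. By (\ref{eq:order}),
\[
\pi^2(x'')-\pi^2(x)\geq v(x'',P^2)-v(x,P^2)=v(x'',\hat s,z)-v(x,\hat s,z).
\]
Since $W$ decreases in $s$, it follows that
\[
U^2(z)=W(x'',s^2,z)-\pi^2(x'')\leq W(x'',\hat s,z)-\pi^2(x'')\leq W(x,\hat s,z)-\pi^2(x).
\]
Also $U^1(z)\geq W(x,s^1,z)-\pi^1(x)$. Combining these inequalities with Lemma \ref{lem:compare} yields
\begin{align*}
-\Delta'(x)&\leq I(s^1,z)-I(\hat s,z)\leq\kappa\,[W(x,s^1,z)-W(x,\hat s,z)]\\
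&\leq\kappa\,[U^1(z)-U^2(z)-\Delta(x)]\leq\kappa\,(\Dhi-\Delta(x)).
\end{align*}
This proves (\ref{eq:gron}). By Gronwall's inequality, $\Dhi-\Delta$ remains zero to the right of any maximizer of $\Delta$. Thus $\Delta(\overline x)=\Dhi$. Exchanging the equilibria gives $\Delta(\overline x)=\Dlo$, and Lemma \ref{lem:compare} gives $\sigma^1=\sigma^2$. \qed

\section{Proof of Lemma \ref{lem:path}}

By (\ref{eq:border}), $q_{il}$ is a strict convex combination of $q_{ij}$ and $q_{jl}$ whenever $i<j<l$. All $q_{ij}$ exceed $a_1$ in both configurations. We write $i|j$ for the border between cells $i$ and $j$.

It is enough to construct a polygonal line that moves to the right with slopes above $a_1$, has its vertices interior to cells, and has \emph{some} crossings whose arcs form a strongly connected graph. A small generic change of the vertices preserves those arcs, avoids the slopes $q_{ij}$, and avoids the finitely many points that lie in three cells. At each crossing, $\omega_i-\omega_j$ is a non-zero linear function of $\theta$, so a small change of $\theta$ removes all ties. Finally, translating the plane and adding a common constant to the $\phi_i$ only changes $\pi^0$, and adding a constant to $\theta$ does not affect (\ref{eq:arc}). These operations give the stated normalization.

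\paragraph{Configuration (I)}

Here $q_{23}<q_{13}<q_{12}$. Choose $\pi^0$ so that $\phi_1=\phi_2=\phi_3$ at a point $O$. The borders $1|2$ and $2|3$ are rays going left from $O$, with cell 2 between them. The border $1|3$ is a ray going right from $O$. Cell 1 is at the bottom and cell 3 at the top.

Set $\theta_3=0$ and $\theta_1=1$, and fix $\rho^+\in(q_{13},q_{12})$. Choose $\theta_2>1$ large, and then $\rho^-\in(a_1,q_{23})$ close to $a_1$, so that
\begin{equation}\label{eq:I}
\frac{1-\theta_2}{\rho^+-a_1}<\frac{-\theta_2}{\rho^+-a_3},\qquad
\frac{\theta_2}{\rho^--a_2}<\frac{1}{\rho^--a_1}.
\end{equation}
The first segment lies on a line of slope $\rho^-$ that passes below $O$. It starts in cell 3, crosses $2|3$ and $1|2$, and stops just inside cell 1 at a point $P$ to the left of $O$. It has $r=3$, and its arcs are $3\to2$ and, by (\ref{eq:I}), $2\to1$.

The last segment lies on a line of slope $\rho^+$ that passes below $O$. It starts in cell 2, crosses $1|2$ and $1|3$, and ends in cell 3. It has $r=2$, so (\ref{eq:I}) gives the arc $1\to3$. Scaling about $O$ brings this segment as close to $O$ as we wish. The line from $P$ to $O$ has slope above $q_{12}$, so we can join $P$ to the left end of the last segment with a slope above $a_1$. The graph contains the cycle $3\to2\to1\to3$.

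\paragraph{Configuration (II)}

Here $q_{12}<q_{13}<q_{23}<q_{34}$ and $q_{13}<q_{14}<q_{34}$. First choose $\pi^0_1,\pi^0_2,\pi^0_3$ so that $\phi_1=\phi_2=\phi_3$ at a point $O$. With these three types alone, $1|3$ is a ray going left from $O$, while $1|2$ and $2|3$ are rays going right. Choose $\pi_4^0$ so that $\phi_4=\phi_1=\phi_3$ at a point $O'\neq O$ of the first ray. Then $1|4$ is a ray going left from $O'$, $3|4$ is a ray going right from $O'$, and $1|3$ shrinks to the segment $O'O$. The ray $3|4$ passes above $O$ and is steeper than $2|3$, so cell 2 is unaffected. To the right of $O$, the cells are stacked in the order $1,2,3,4$ from the bottom.

Set $\theta_3=0$, $\theta_1=1$, and $\theta_4=2$, and fix $\rho^+>q_{34}$. Choose $\theta_2<0$ large in absolute value, and then $\rho^-\in(a_1,q_{12})$ close to $a_1$, so that
\begin{equation}\label{eq:II}
\frac{2-\theta_2}{\rho^+-a_4}<\frac{-\theta_2}{\rho^+-a_3},\qquad
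\frac{-1}{\rho^--a_1}<\frac{\theta_2-2}{\rho^--a_2}.
\end{equation}
Take points $P_1$, $P_2$, and $P_3$ in the relative interiors of $1|4$, $1|3$, and cell 2. They are ordered from left to right, and the lines $P_1P_2$ and $P_2P_3$ have slopes above $a_1$. We can therefore begin with a short transversal segment through $P_1$, continue to a short transversal segment through $P_2$, and go on to $P_3$, always with slopes above $a_1$. Each short segment starts in one of the two cells it meets. Their arcs are thus $1\to4$ and $3\to1$.

From $P_3$, move with slope $\rho^+$ through cell 3 into cell 4. Here $r=2$, and the arcs are $2\to3$ and, by (\ref{eq:II}), $4\to3$. Then move with slope $\rho^-$ through cells 3 and 2 into cell 1. Here $r=4$, and (\ref{eq:II}) gives the arc $1\to2$. The graph contains the cycles $1\to4\to3\to1$ and $1\to2\to3\to1$. \qed

\section{Proof of Lemma \ref{lem:market}}\label{app:market}

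\paragraph{Step 1: The cost function}

Let the path be defined on $[0,\overline s]$. Round its corners to obtain a $C^\infty$ function $\tau_0$ with $\tau_0'>a_1$. We change the path only on small disjoint closed intervals around its interior vertices, over each of which the graph stays in the interior of one cell. Let $\chi$ be a non-decreasing $C^\infty$ function with $\chi'>0$ on these intervals and $\chi'=0$ outside slightly larger intervals with the same properties. We call the larger intervals \emph{zones}.

Put $\mu_0(s)=\Phi_{\pi^0}(s,\tau_0(s))$. Then $\mu_0(0)=0$, and $\mu_0'=(\tau_0'-a_i)/b_i>0$ in cell $i$. Let $\overline z=\mu_0(\overline s)$ and fix $\bar a\in(a_1,\min\tau_0')$. For $K>0$ and $\varepsilon\geq0$, define
\[
A:=\log(\tau_0'-\bar a)+K\chi,\qquad B:=K\,\chi\circ\mu_0^{-1},
\]
\[
p(s,z):=\bar a+\exp\{A(s)-B(z)+\varepsilon(s-z)\}.
\]
The function $B$ is $C^\infty$ because $\chi$ is constant near the kinks of $\mu_0$. Both $A$ and $B$ are constant near the ends of their domains, and we extend them to $\R$ by these constants. We have $B'\geq0$, and $A'\geq0$ for all large $K$. For such $K$ and any $\varepsilon>0$, the cost has the form (\ref{eq:cost}), with $C'(s)=e^{A(s)+\varepsilon s}$ and $D(z)=e^{B(z)+\varepsilon z}$. It satisfies Assumptions 1 and 3. For $\varepsilon=0$, we have $p(s,\mu_0(s))=\tau_0'(s)$.

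\paragraph{Step 2: Candidate equilibria}

Let $\mathcal P=\{\pi\in\R^N:\pi_{i_0}=0\}$. For $\pi\in\mathcal P$ near $\pi^0$, let $\tau_\pi$ be the unique solution of
\begin{equation}\label{eq:ode}
\tau'(s)=p\big(s,\Phi_\pi(s,\tau(s))\big),\qquad\tau(0)=0.
\end{equation}
The function $\mu_\pi(s)=\Phi_\pi(s,\tau_\pi(s))$ starts at zero and has slope $(p-a_i)/b_i\geq(\bar a-a_1)/b_N$ in cell $i$. Its inverse $\sigma_\pi$ on $Z=[0,\overline z]$ is increasing and Lipschitz, and $w=\tau_\pi\circ\sigma_\pi$ satisfies (\ref{eq:wage}). The definition of $\Phi_\pi$ gives
\begin{equation}\label{eq:bid}
a_i\sigma_\pi(z)+b_iz-w(z)\leq\pi_i,
\end{equation}
with equality exactly when $(\sigma_\pi(z),w(z))$ is in cell $i$.

For fixed $K$, the solution at $(\pi,\varepsilon)=(\pi^0,0)$ is $\tau_0$. Equation (\ref{eq:ode}) is smooth within each cell, and $\tau_0$ crosses borders transversally. Apply the implicit function theorem at one crossing after another. For nearby $(\pi,\varepsilon)$, the solution visits the same cells in the same order until $\mu_\pi$ reaches $\overline z$, and the sender types $z_1<\dots<z_R$ at the crossings are $C^\infty$ functions of $(\pi,\varepsilon)$.

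Given $G$, let $Q_i(\pi)$ be the measure of senders for whom (\ref{eq:bid}) is an equality. It is positive because every cell is visited. By Lemma \ref{lem:char}, if $Q(\pi)=h$, then $\sigma_\pi$ is the action function of a D1 CSE with profits $\pi$ and $\tau(0)=0$.

\paragraph{Step 3: Movement of the crossings}

Replace $\pi$ by $\pi-\lambda\theta$, and let a dot denote the derivative at $\lambda=0$. Write $y(s)=\dot\tau_\pi(s)$. Then $y(0)=0$, and in cell $i$,
\begin{equation}\label{eq:var}
y'=\frac{p_z}{b_i}\,(y-\theta_i).
\end{equation}
The function $y$ is continuous at a crossing, because the two pieces of $\tau_\pi$ meet there with the same slope $\rho$.

Suppose that crossing $k$ leads from cell $i$ into cell $j$ at action $s_k$. For $l=i,j$, we have $a_ls_k+b_lz_k-\pi_l=\tau_\pi(s_k)$. Differentiating gives $(\rho-a_l)\dot s_k=b_l\dot z_k+\theta_l-y(s_k)$. Eliminating $\dot s_k$, we obtain
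\begin{equation}\label{eq:move}
\Big(\frac{b_j}{\rho-a_j}-\frac{b_i}{\rho-a_i}\Big)\dot z_k=\frac{\theta_i-y(s_k)}{\rho-a_i}-\frac{\theta_j-y(s_k)}{\rho-a_j}.
\end{equation}
The coefficient on the left is positive, since $\phi_j$ rises more slowly than $\phi_i$ along the solution at this crossing. Equations (\ref{eq:var}) and (\ref{eq:move}) hold for any direction in $\mathcal P$.

At $(\pi,\varepsilon)=(\pi^0,0)$, equation (\ref{eq:var}) reads
\[
y'=-K\chi'\,\frac{\tau_0'-\bar a}{\tau_0'-a_i}\,(y-\theta_i).
\]
So $y$ is constant outside the zones. Across a zone in cell $r$, the difference $y-\theta_r$ is multiplied by $e^{-\alpha K}$, where $\alpha>0$ does not depend on $K$. Before the first zone, $y=0=\theta_{i_0}$. Hence, as $K\to\infty$, $y(s_k)$ tends to $\theta_r$, where $r$ is the cell of the preceding vertex. The right-hand side of (\ref{eq:move}) tends to $\omega_i-\omega_j\neq0$.

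Fix $K$ large and then $\varepsilon>0$ small. At $\pi^0$, every $\dot z_k$ is now non-zero. It is positive if the arc at crossing $k$ points to the cell being left, and negative if it points to the cell being entered. In either case, raising $\lambda$ moves senders along the arc.

\paragraph{Step 4: The distributions}

Every arc of a strongly connected graph lies on a directed cycle. Choose one such cycle for each arc and add them up. This assigns a flow $f_k>0$ to the arc of each crossing, with inflow equal to outflow at every type.

For small $\overline\lambda>0$, the maps $\lambda\mapsto z_k(\pi^0-\lambda\theta)$ are diffeomorphisms from $[-\overline\lambda,\overline\lambda]$ onto disjoint intervals in $(0,\overline z)$. On these intervals, define
\[
G\big(z_k(\pi^0-\lambda\theta)\big):=\frac{k}{R+1}+\operatorname{sign}(\dot z_k)\,f_k\,\lambda .
\]
Each piece is $C^\infty$ with a positive derivative. For small $\overline\lambda$, the ranges of the pieces are disjoint, correctly ordered, and contained in $(0,1)$. So $G$ extends to a distribution function with a positive $C^\infty$ density on $Z$.

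By construction, $Q_i(\pi^0-\lambda\theta)-Q_i(\pi^0)$ equals $\lambda$ times the net inflow at $i$, which is zero. Set $h=Q(\pi^0)$. Step 2 gives the required equilibrium for every $|\lambda|\leq\overline\lambda$. \qed

\section{Proof of Proposition \ref{prop:robust}}

We use two standard results.

\emph{Kantorovich duality} (Villani (2009), Theorem 5.10). For a continuous function $u$ on $X\times Z$, there are a matching $\gamma$ and continuous functions $\pi$ and $w$ such that $\pi(x)+w(z)\geq u(x,z)$ everywhere, with equality on $\supp\gamma$.

\emph{The fixed point index} (Granas and Dugundji (2003), \S12). Let $\mathcal K$ be a compact convex subset of a Banach space. A continuous self-map of $\mathcal K$ has an integer index on every relatively open set whose boundary contains no fixed point. The index is preserved by homotopies that have no fixed point on that boundary, and a non-zero index implies a fixed point in the set. The index also has the following commutativity property. Let $\Lambda:\mathcal K\to\R^{N-1}$ and $\Sigma:\R^{N-1}\to\mathcal K$ be continuous, and let $\pi^*$ be an isolated fixed point of $\Lambda\circ\Sigma$. Then $\Sigma(\pi^*)$ is an isolated fixed point of $\Sigma\circ\Lambda$, and its index equals the Brouwer degree of $\mathrm{id}-\Lambda\circ\Sigma$ at $\pi^*$.

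We keep the notation of Appendix \ref{app:market}. We identify $\mathcal P$ with $\R^{N-1}$ and drop coordinate $i_0$ from $Q$ and $h$.

\paragraph{Step 1: Making $n$ equilibria regular}

Take $n$ of the profit vectors $\pi^0-\lambda\theta$ with $|\lambda|<\overline\lambda$. Let crossing $k$ lead from cell $i(k)$ into cell $j(k)$, and let $e_i$ be the unit vectors, with $e_{i_0}=0$. At each of the $n$ vectors, the Jacobian of $Q$ is
\[
\sum_{k=1}^{R}G'(z_k)\,(e_{i(k)}-e_{j(k)})\,(\nabla z_k)^{\top}.
\]
Its determinant is a polynomial in the $R$ numbers $G'(z_k)$.

This polynomial is not identically zero. To see this, set $G'(z_k)=1$ at the $N-1$ crossings that enter a cell not visited before, and $G'(z_k)=0$ at the others. Order the types by first visit. The vectors $e_{i(k)}-e_{j(k)}$ of the selected crossings form a triangular matrix with diagonal entries $-1$. Their gradients $\nabla z_k$ also form a triangular matrix, since $z_k$ does not depend on the profits of types first visited later. Its diagonal entries are non-zero by (\ref{eq:move}) with direction $e_{j(k)}$, for which $y(s_k)=0$. The determinant is then non-zero.

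The $nR$ sender types at the crossings of our $n$ equilibria are distinct. By a smooth $C^1$-small change of $G$, we can adjust $G'$ independently at these points while keeping the values of $G$ there. We can thus assume that $Q=h$ and the Jacobian of $Q$ is non-singular at all $n$ vectors. We call these vectors \emph{regular}. This fixes the primitives.

\paragraph{Step 2: Equilibria as fixed points}

Take $L$ with $a_1L+\max_Xb<\bar aL$. Let $\mathcal K$ be the set of non-decreasing $L$-Lipschitz functions on $Z$ that vanish at zero. It is convex and compact in the supremum norm. Consider market $\nu$, or the limit market with surplus $a(x)s+b(x)z$ and receiver distribution $\sum_ih_i\delta_{x^i}$.

For each $\sigma\in\mathcal K$, duality gives a market-clearing $w$ with $w(0)=0$. We claim that it is unique. Write $u(x,z)=v(x,\sigma(z),z)$. Let $w$ and $\tilde w$ clear the market, with matchings $\gamma,\tilde\gamma$ and profits $\pi,\tilde\pi$. Since the matchings have the same marginals,
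\[
\int(\tilde\pi+\tilde w-u)\,d\gamma+\int(\pi+w-u)\,d\tilde\gamma=0 .
\]
Both integrands are continuous and non-negative, so $\tilde w$ also clears the market with $\gamma$. Moreover, $w(z)=\max_x\{u(x,z)-\pi(x)\}$ is Lipschitz, and so is $\tilde w$. For almost every $z$, the first-order condition of a partner $x$ under $\gamma$ gives
\begin{equation}\label{eq:foc}
w'(z)=\tilde w'(z)=v_s(x,\sigma(z),z)\sigma'(z)+v_z(x,\sigma(z),z).
\end{equation}
This proves the claim. Using this $w$, define
\[
\Gamma(\sigma)(z):=\int_0^z\frac{w'(y)}{p(\sigma(y),y)}\,dy .
\]
We write $\Gamma^\nu$ for this map in market $\nu$ and reserve $\Gamma$ for the limit market. By (\ref{eq:foc}) and the choice of $L$, $\Gamma$ maps $\mathcal K$ into itself, and so does $\Gamma^\nu$ for large $\nu$. By Lemma \ref{lem:char}, each fixed point of $\Gamma^\nu$ is the action function of a D1 CSE in market $\nu$.

Suppose that $\sigma^\nu\to\sigma$ in $\mathcal K$. The corresponding $w^\nu$ are uniformly Lipschitz, and $v^\nu(x,s,z)-v^\nu(x,0,0)$ converges to $a(x)s+b(x)z$ uniformly on compact sets. Every limit point of $(w^\nu,\gamma^\nu)$ therefore clears the limit market for $\sigma$. By uniqueness, $w^\nu\to w$ uniformly. The bounded derivatives $(w^\nu)'$ then converge weakly to $w'$. So $\Gamma^\nu(\sigma^\nu)\to\Gamma(\sigma)$ pointwise, and hence uniformly. The same argument within a fixed market shows that each map is continuous. Since $\mathcal K$ is compact, $\Gamma^\nu\to\Gamma$ uniformly.

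\paragraph{Step 3: Reduction to profits}

Work in the limit market. For $\sigma\in\mathcal K$, let $\Lambda(\sigma)\in\mathcal P$ be the profits of $x^1,\dots,x^N$ at the clearing $w$, less the profit of $x^{i_0}$. The map $\Lambda$ is continuous. For $\pi\in\mathcal P$, define
\[
V_{\sigma,\pi}(z):=\max_i\{a_i\sigma(z)+b_iz-\pi_i\},\qquad
\Psi(\sigma,\pi)(z):=\int_0^z\frac{V_{\sigma,\pi}'(y)}{p(\sigma(y),y)}\,dy .
\]
Then $\Psi(\cdot,\pi)$ maps $\mathcal K$ into itself. Since $w-V_{\sigma,\Lambda(\sigma)}$ is constant, $\Gamma(\sigma)=\Psi(\sigma,\Lambda(\sigma))$.

For $\sigma,\tilde\sigma\in\mathcal K$, we have $|V_{\sigma,\pi}-V_{\tilde\sigma,\pi}|\leq a_1|\sigma-\tilde\sigma|$ pointwise. The function $1/p(\sigma(y),y)$ is at most $1/\bar a$, and it is Lipschitz in $y$ uniformly over $\mathcal K$. Integration by parts therefore gives a constant $\kappa$ such that
\[
|\Psi(\sigma,\pi)-\Psi(\tilde\sigma,\pi)|(z)\leq\frac{a_1}{\bar a}\,|\sigma-\tilde\sigma|(z)+\kappa\int_0^z|\sigma-\tilde\sigma|(y)\,dy .
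\]
Choose $\beta>0$ with $a_1/\bar a+\kappa/\beta<1$. In the equivalent norm $\sup_ze^{-\beta z}|\sigma(z)|$, the map $\Psi(\cdot,\pi)$ is a contraction, uniformly in $\pi$. The same integration by parts shows that $\Psi$ is continuous in $\pi$. So its unique fixed point $\Sigma(\pi)$ is continuous in $\pi$. On the neighborhood of $\pi^0$ used in Appendix \ref{app:market}, (\ref{eq:ode}) and (\ref{eq:bid}) show that $\Sigma(\pi)=\sigma_\pi$.

Consider the homotopy $(1-\eta)\Gamma+\eta\,\Sigma\circ\Lambda$ for $\eta\in[0,1]$. With $\pi=\Lambda(\sigma)$, the function $\sigma$ is a fixed point if and only if
\[
\sigma-\Sigma(\pi)=(1-\eta)\,[\Psi(\sigma,\pi)-\Psi(\Sigma(\pi),\pi)].
\]
By the contraction property, this holds if and only if $\sigma=\Sigma(\pi)$. The fixed points thus do not depend on $\eta$. Hence $\Gamma$ and $\Sigma\circ\Lambda$ have the same isolated fixed points, with the same indices.

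\paragraph{Step 4: The index}

Let $\pi^*$ be one of the regular vectors, and let $\pi$ be near it. The convex function
\[
J(\pi'):=\int V_{\sigma_\pi,\pi'}\,dG+\sum_ih_i\pi_i',\qquad\pi'\in\mathcal P,
\]
is at least the total gross surplus of any matching at actions $\sigma_\pi$. Equality holds for the clearing matching at $\hat\pi:=\Lambda(\sigma_\pi)$. So $\hat\pi$ minimizes $J$. The maximum defining $V_{\sigma_\pi,\pi}$ has ties only at the finitely many crossings, so $\nabla J(\pi)=h-Q(\pi)$.

At $\pi=\pi^*$ the market clears, and $\hat\pi=\pi^*$. At any other nearby $\pi$, regularity gives $h-Q(\pi)\neq0$. Then $\pi$ does not minimize $J$, and convexity yields
\[
\langle h-Q(\pi),\,\pi-\hat\pi\rangle\geq J(\pi)-J(\hat\pi)>0 .
\]
Thus $\pi^*$ is an isolated fixed point of $\Lambda\circ\Sigma$. Moreover, no convex combination of $h-Q$ and $\mathrm{id}-\Lambda\circ\Sigma$ vanishes on a small sphere around $\pi^*$. The two maps have the same degree there, which is $\pm1$ by regularity.

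By commutativity and Step 3, $\Gamma$ has $n$ distinct isolated fixed points of non-zero index. Choose disjoint relatively open neighborhoods whose closures contain no other fixed point. On their compact boundaries, $\|\sigma-\Gamma(\sigma)\|$ is bounded away from zero. For large $\nu$, the linear homotopy from $\Gamma$ to $\Gamma^\nu$ therefore has no fixed point on these boundaries. Hence $\Gamma^\nu$ has a fixed point in each of the $n$ neighborhoods. \qed

\begin{thebibliography}{99}

\bibitem{BS} Banks, J. S., and J. Sobel (1987): ``Equilibrium Selection in Signaling Games,'' \emph{Econometrica}, 55, 647--661.

\bibitem{CMP} Chiappori, P.-A., R. J. McCann, and B. Pass (2017): ``Multi- to One-Dimensional Optimal Transport,'' \emph{Communications on Pure and Applied Mathematics}, 70, 2405--2444.

\bibitem{CK} Cho, I.-K., and D. M. Kreps (1987): ``Signaling Games and Stable Equilibria,'' \emph{Quarterly Journal of Economics}, 102, 179--221.

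\bibitem{CS} Cho, I.-K., and J. Sobel (1990): ``Strategic Stability and Uniqueness in Signaling Games,'' \emph{Journal of Economic Theory}, 50, 381--413.

\bibitem{D} Dierker, E. (1972): ``Two Remarks on the Number of Equilibria of an Economy,'' \emph{Econometrica}, 40, 951--953.

\bibitem{E} Ekeland, I. (2010): ``Existence, Uniqueness and Efficiency of Equilibrium in Hedonic Markets with Multidimensional Types,'' \emph{Economic Theory}, 42, 275--315.

\bibitem{GD} Granas, A., and J. Dugundji (2003): \emph{Fixed Point Theory}. Springer.

\bibitem{HSS} Han, S., A. Sam, and Y. Shin (2024): ``Monotone Equilibrium in Matching Markets with Signaling,'' arXiv:2109.03370, version of January 26, 2024.

\bibitem{H} Hopkins, E. (2012): ``Job Market Signaling of Relative Position, or Becker Married to Spence,'' \emph{Journal of the European Economic Association}, 10, 290--322.

\bibitem{KS} Kurlat, P., and F. Scheuer (2021): ``Signalling to Experts,'' \emph{Review of Economic Studies}, 88, 800--850.

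\bibitem{M} Mailath, G. J. (1987): ``Incentive Compatibility in Signaling Games with a Continuum of Types,'' \emph{Econometrica}, 55, 1349--1365.

\bibitem{MC} Mas-Colell, A. (1977): ``On the Equilibrium Price Set of an Exchange Economy,'' \emph{Journal of Mathematical Economics}, 4, 117--126.

\bibitem{Ra} Ramey, G. (1996): ``D1 Signaling Equilibria with Multiple Signals and a Continuum of Types,'' \emph{Journal of Economic Theory}, 69, 508--531.

\bibitem{Ri} Riley, J. G. (1979): ``Informational Equilibrium,'' \emph{Econometrica}, 47, 331--359.

\bibitem{S} Spence, M. (1973): ``Job Market Signaling,'' \emph{Quarterly Journal of Economics}, 87, 355--374.

\bibitem{V} Villani, C. (2009): \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\end{document}
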